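# A complete description of the single-commodity cut-set polyhedron for survivable networks with directed cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the single-commodity cut-set polyhedron of Atamtürk and Rajan's model, in which flow is protected by slack on directed cycles. For every number of edges and every rational demand, we describe this polyhedron completely by a parametric family of inequalities. We separate over it with a linear number of arithmetic operations. We also extend the known cut-set inequalities to a larger closed-form class. For demand at least 1/2, this class closes at least a third of the integrality gap of the cut-set relaxation for every objective, and all of it if the demand is half-integral. Finally, for a fixed number of commodities, we give a linear-size extended formulation of the tighter polyhedron in which cycles must have at least three arcs.

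## 1 Introduction

A survivable network can still carry every demand after losing a single link. One way to provide the necessary spare capacity is to reserve it on cycles [12]. Atamtürk and Rajan [4] proposed a mixed-integer model that chooses flows, capacities and slack on directed cycles together. Their main polyhedral result is a class of inequalities for the single-commodity cut-set polyhedron $\mathcal F$ of this model, with facet conditions for a subclass.

The directed-cycle approach is developed further in [15]. It is extended to cycles that also protect their chords in [5], which gives facet conditions for partition inequalities. See [9] for facets of other survivability models, and [3] for a survey of network design polyhedra. Without survivability, Atamtürk [2] proved that flow cut-set inequalities describe the directed single-commodity, single-facility cut-set polyhedron. Raack, Koster, Orlowski and Wessäly [14] showed that they do not suffice when opposite arcs share their capacity. To our knowledge, no complete description of $\mathcal F$ has been given.

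We go beyond this work in three respects. Firstly, we describe $\mathcal F$ completely and separate over it in linear time. Secondly, we give closed-form inequalities that imply those of [4] and include new facets. For demand at least 1/2 they always close a third or more of the integrality gap of the cut-set relaxation, whereas those of [4] may close none of it. Thirdly, we remove a weakness of $\mathcal F$ itself, which allows an edge to protect its own flow. For a fixed number of commodities, the resulting polyhedron has a linear-size extended formulation.

We borrow the idea of working modulo the integers from Gomory and Johnson [11], and that of treating two equations together from Andersen, Louveaux, Weismantel and Wolsey [1]. Our comparison of one-row and two-row inequalities is in the spirit of [7].

Section 2 presents the relaxation. Section 3 gives the inequalities, and Section 4 compares their strength. Section 5 treats cycles with at least three arcs. Section 6 lists the questions that remain.

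## 2 The cut-set relaxation

### 2.1 Flows and cycles across a cut

In the model of [4], each edge $e$ of a simple graph has two opposite arcs $a,\bar a$ and an integer capacity $y_e$. Let $x_a$ be the total flow on arc $a$. Nonnegative slack is reserved on directed cycles with at least three arcs, and $z_a$ denotes the total slack of the cycles through $a$. Besides flow conservation, the model requires

$$0\le x_a\le z_{\bar a},\qquad x_a+z_a\le y_e\qquad\text{for both arcs } a \text{ of each edge } e. \tag{1}$$

Partition the nodes into two shores. Let $E$ be the set of the $n\ge1$ edges between them, and let $A^+$ and $A^-$ be the forward and backward arcs. A single commodity with rational net demand $d\ge0$ across the cut satisfies

$$x(A^+)-x(A^-)=d,\qquad z(A^+)=z(A^-). \tag{2}$$

Let $L$ be the set of real solutions of (1) on $E$ and (2). A point of $L$ is *feasible* if $y$ is integral, and $\mathcal F$ is the convex hull of the feasible points. A nonempty mixed-integer hull with rational data is a polyhedron with the same recession cone as its relaxation [13].

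Write $\{t\}=t-\lfloor t\rfloor$, $\phi=\{d\}$ and $r=\{2d\}$. For $S^+\subseteq A^+$ and $S^-\subseteq\overline{S^+}$, the inequality of [4, Theorem 3.1] is

$$ry(S^+)+(x+z)(A^+\setminus S^+)-x(\overline{A^+\setminus S^+})+(1-r)y(S^-)-x(S^-)\ge r\lceil 2d\rceil. \tag{3}$$

Here an arc has the capacity of its edge, as in the network model. The cut-set relaxation in [4] indexes capacities by arcs, so Remark 3.3 also covers independent arc capacities.

### 2.2 Units of capacity

For an edge $e$ with forward arc $a$, put

$$f=x_a,\quad g=x_{\bar a},\quad u=z_{\bar a}-x_a,\quad v=z_a-x_{\bar a},\qquad w_e=(f,g,u,v,y_e).$$

Constraints (1) say that $w_e$ lies in the cone

$$K=\{(f,g,u,v,y):\ f,g,u,v\ge0,\ f+g+u\le y,\ f+g+v\le y\}.$$

Call $(\alpha,\beta)=(f-g,\,v-u)$ the *position* of a point of $K$. Constraints (2) become

$$\sum_{e\in E}(\alpha(w_e),\beta(w_e))=(d,d). \tag{4}$$

A *module* is a point of $K$ with $y=1$. A point of $K$ with integral $y$ is a sum of $y$ modules. The modules form a polytope with six vertices, which generate $K$:

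| vertex | $F$ | $G$ | $U$ | $V$ | $Y$ | $W$ |
|---|---|---|---|---|---|---|
| $(f,g,u,v)$ | $(1,0,0,0)$ | $(0,1,0,0)$ | $(0,0,1,0)$ | $(0,0,0,1)$ | $(0,0,0,0)$ | $(0,0,1,1)$ |
| position | $(1,0)$ | $(-1,0)$ | $(0,-1)$ | $(0,1)$ | $(0,0)$ | $(0,0)$ |

Note that $U+V=Y+W$. The positions of modules fill the diamond $\Delta=\{(\alpha,\beta):|\alpha|+|\beta|\le1\}$, which the axes divide into four triangles.

For $c\in\mathbb R^5$, let $c[p]$ be the least cost $cm$ of a module $m$ with position $p=(\alpha,\beta)$. Write $t^\pm=\max\{\pm t,0\}$. Expressing $m$ as a convex combination of the vertices gives

$$c[p]=\alpha^+cF+\alpha^-cG+\beta^+cV+\beta^-cU+(1-|\alpha|-|\beta|)\min\Big\{cY,\ cW,\ \frac{cF+cG}2\Big\}. \tag{5}$$

In particular, $c[\cdot]$ is affine on each triangle.

A linear function $\sum_e c_ew_e$ is *normalized* if every $c_e$ is nonnegative on $K$ and $\min_ec_eF=\min_ec_eV=0$.

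**Lemma 2.1.** *A linear function that is bounded below on $\mathcal F$ can be normalized by adding multiples of the left-hand sides of (4). Its minimum over $L$ is then $0$. If $d$ is an integer, then $\mathcal F=L$.*

*Proof.* Choose the multiples so that $\min_ec_eF=\min_ec_eV=0$. Feasibility is preserved by adding $Y$ or $W$ on any edge. It is also preserved by adding $G$ on any edge together with a zero-cost $F$, or $U$ together with a zero-cost $V$. Boundedness therefore gives $c_e\ge0$ at all six vertices.

Placing $dF$ and $dV$ on edges where they cost nothing gives a point of $L$ of cost $0$. For integral $d$ this point is feasible, so every inequality valid for $\mathcal F$ is valid for $L$. ∎

In Sections 3 and 4 we assume that $d$ is not an integer.

## 3 Strong valid inequalities

### 3.1 Two-row inequalities

We begin with the simplest case that (3) misses. For $d=1/2$ we have $r=0$, and (3) cuts off nothing. The point with $w_1=F/2$, $w_2=V/2$ and all other edges empty lies in $L$. It violates

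$$\tfrac12y_1+f(E\setminus\{1\})\ge\tfrac12,$$

which is valid because either edge 1 has a unit of capacity or the other edges carry the flow.

In general, the fractional positions in a feasible point must add up to $(\phi,\phi)$ modulo $\mathbb Z^2$. We show that only a few ways of achieving this matter. For $0\le t\le1$, parametrize the sides of the four triangles by

$$\begin{aligned}
\Gamma_1(t)&=\{(t,0),(t-1,0)\}, & \Gamma_2(t)&=\{(0,t),(0,t-1)\},\\
\Gamma_3(t)&=\{(t,1-t),(t-1,-t)\}, & \Gamma_4(t)&=\{(t,t-1),(t-1,t)\}.
\end{aligned}$$

Let $P_0=\Delta\cap((\phi,\phi)+\mathbb Z^2)$, and define four pairs of sets:

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $P_i$ | $\Gamma_1(\phi)$ | $\Gamma_1(r)$ | $\Gamma_2(r)$ | $\Gamma_3(1/2)$ |
| $Q_i$ | $\Gamma_2(\phi)$ | $\Gamma_3(1-\phi)$ | $\Gamma_3(\phi)$ | $\Gamma_4(\{\phi+1/2\})$ |

A *core* is a list of positions of one of two kinds:

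- a single point of $P_0$;
- a pair $p\in P_i$, $q\in Q_i$ with $1\le i\le4$, followed by $(-1,0)$ if the first coordinate of $p+q$ exceeds $d$, and by $(0,-1)$ if the second does.

Each coordinate of $p+q$ is congruent to $\phi$ and at most $1+\phi$. Hence $(d,d)$ minus the sum of any core is a nonnegative integer vector.

If $d\ge1/2$, nothing is appended to a pair. This is clear for $d>1$. For $d=\phi\ge1/2$, substituting $r=2\phi-1$ and $\{\phi+1/2\}=\phi-1/2$ in the table gives $p+q\le(\phi,\phi)$.

Let $\Omega$ be the set of the at most 22 positions that occur in cores. A weight function $\pi:\Omega\to[0,1]$ is *admissible* if its sum over every core is at least 1. Put

$$C(\pi)=\{c\in\mathbb R^5:\ c\ge0\text{ on }K,\ \ c[p]\ge\pi(p)\text{ for all }p\in\Omega\}.$$

By (5), this is a polyhedron given by an explicit list of inequalities that does not depend on $n$.

**Theorem 3.1.** *For nonintegral $d$, the polyhedron $\mathcal F$ consists of the points of $L$ that satisfy the two-row inequalities*

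$$\sum_{e\in E}c_ew_e\ge1\qquad\text{for all admissible }\pi\text{ and all choices of }c_e\in C(\pi),\ e\in E. \tag{6}$$

*If $d\ge1/2$, four parameters suffice: the inequalities (6) are exactly those for which every $c_e$ is nonnegative on $K$ and, for some $\lambda\in[0,1]^4$ common to all edges,*

$$c_e[\cdot]\ge1\text{ on }P_0,\qquad c_e[\cdot]\ge\lambda_i\text{ on }P_i,\qquad c_e[\cdot]\ge1-\lambda_i\text{ on }Q_i\qquad(1\le i\le4). \tag{7}$$

*Proof.* We first prove validity. Split a feasible point into modules. Let module $j$ lie on edge $e(j)$, and fix a triangle $T_j$ containing its position. The left-hand side of (6) is at least

$$\min\Big\{\sum_jc_{e(j)}[p_j]:\ p_j\in T_j,\ \sum_jp_j=(d,d)\Big\}.$$

This is a linear program. Take an optimal vertex $(p_j)$, and let $D_j$ be the linear space parallel to the smallest face of $T_j$ containing $p_j$. If vectors $h_j\in D_j$ sum to zero, then both $(p_j\pm\varepsilon h_j)$ are feasible for small $\varepsilon$, so all $h_j$ vanish. Thus the sum of the $D_j$ is direct.

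The corners of the triangles are the integer points of $\Delta$, and at least one $p_j$ is nonintegral. So either exactly one is nonintegral and it lies in $P_0$, or exactly two are and they lie in the relative interiors of nonparallel sides.

In the second case call them $p\in\Gamma_i(s)$ and $q\in\Gamma_k(t)$, where $i<k$ and $0<s,t<1$. Modulo $\mathbb Z^2$, the points of $\Gamma_1(t),\dots,\Gamma_4(t)$ are $(t,0)$, $(0,t)$, $(t,-t)$ and $(t,t)$. Solving $p+q\equiv(\phi,\phi)$ gives:

- $s=t=\phi$ for $(i,k)=(1,2)$;
- $s=r$ and $t=1-\phi$ for $(1,3)$;
- $s=r$ and $t=\phi$ for $(2,3)$;
- $s=1/2$ and $t=\{\phi+1/2\}$ for $(3,4)$;
- $s\equiv0$, which is impossible, for $(1,4)$ and $(2,4)$.

If the first coordinate of $p+q$ exceeds $d$, one of the remaining positions must be $(-1,0)$. If the second does, one must be $(0,-1)$. Hence the $p_j$ always include a core. The core costs at least 1 and the other positions have nonnegative cost. This proves (6).

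Conversely, take an inequality valid for $\mathcal F$ and normalize it. If its right-hand side is nonpositive, it holds on $L$. Otherwise scale it to $\sum_ec_ew_e\ge1$, and put

$$\pi(p)=\min\{1,\ \min_ec_e[p]\}.$$

Then every $c_e$ lies in $C(\pi)$. Given a core, realize each of its positions by a cheapest module on a cheapest edge. The remaining demand is a nonnegative integer vector, so zero-cost copies of $F$ and $V$ complete these modules to a feasible point. That point costs at least 1. Hence $\pi$ is admissible, and the inequality is one of (6).

Finally let $d\ge1/2$, so that every core is a single point or a pair. An inequality (6) satisfies (7) with $\lambda_i=\min_{P_i}\pi$. Conversely, (7) makes the function $\pi$ displayed above admissible. ∎

Once $\pi$ is fixed, the edges choose their coefficients independently. This leads to fast separation.

**Theorem 3.2.** *For nonintegral $d$, there is a set $\Pi^*$ of admissible weight functions, depending only on $d$ and of size bounded by an absolute constant, such that in (6) it suffices to take $\pi\in\Pi^*$ and each $c_e$ a vertex of $C(\pi)$. Given $\phi$, the separation problem for $\mathcal F$ can be solved with $O(n)$ arithmetic operations.*

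*Proof.* The polyhedron $C(\pi)$ is nonempty and pointed. It has a bounded number of constraints, and $\pi$ appears only in their right-hand sides. Each basic solution, and its slack in each constraint, is therefore an affine function of $\pi$.

The zero sets of these slacks divide the polytope of admissible weights into a bounded number of closed cells of various dimensions. Every slack has constant sign on the relative interior of a cell. Let $\Pi^*$ be the set of vertices of the cells.

Given $\bar w\in L$, minimize $\sum_ec_e\bar w_e$ over admissible $\pi$ and $c_e\in C(\pi)$. This linear program is bounded below by 0. Take an optimum in which each $c_e$ is a basic solution of $C(\pi)$. Keep these bases and move $\pi$ within the cell whose relative interior contains it. The basic solutions stay feasible and the objective is affine in $\pi$. So some $\pi\in\Pi^*$ is also optimal.

The set $\Pi^*$ and the vertices of each $C(\pi)$, $\pi\in\Pi^*$, can be computed with a bounded number of operations. For each such $\pi$, choose the cheapest vertex on each edge. This finds a most violated inequality (6), if there is one, in $O(n)$ operations. Testing $\bar w\in L$ also takes $O(n)$ operations. ∎

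The constant in this proof is large. For $d\ge1/2$ one can instead solve the linear program directly in the form (7), with $5n+4$ variables and $O(n)$ constraints.

**Remark 3.3.** Both theorems also hold with independent integer capacities $y_a,y_{\bar a}$. There are then three kinds of module, with capacities $(1,1)$, $(1,0)$ and $(0,1)$.

If $y_a\ge y_{\bar a}$, split $w_e$ as follows. Put $f$, $g$, $u$ and the amount $\min\{v,\,y_{\bar a}-f-g\}$ of $v$ on $y_{\bar a}$ modules of the first kind. Put the rest of $v$ on $y_a-y_{\bar a}$ modules of the second kind. The other case is symmetric.

The positions of each of the last two kinds fill a vertical side, along which their cost is affine. Let $c[p]$ be the least cost over all kinds. In Lemma 2.1, take $V$ of the second kind and $U$ of the third, and replace $Y,W$ by an idle unit on either arc. The proofs then apply with each module keeping its kind. Below we return to one capacity per edge.

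### 3.2 One-row inequalities

We now give inequalities in closed form. A *row* is one of the linear forms $s=\alpha$, $s=\beta$ and $s=\sigma:=\alpha+\beta$. Its total over $E$ is $b=d$, $d$ and $2d$, respectively. Put $\rho=\{b\}$ and

$$T_0(\alpha)=\{f\},\qquad T_0(\beta)=\{v,\ y-f-g-u\},\qquad T_0(\sigma)=\{f+v,\ y-g-u\},$$

$$T(s)=T_0(s)\cup\{\rho y,\ \ (1-\rho)y+s,\ \ \rho(1-\rho)y+\rho s\}.$$

**Theorem 3.4.** *For a row $s$ with $\rho>0$ and any choice of $t_e\in T(s)$, $e\in E$, the one-row inequality*

$$\sum_{e\in E}t_e(w_e)\ge\rho\lceil b\rceil \tag{8}$$

*is valid for $\mathcal F$.*

*Proof.* Put $\hat t=(t-\rho s)/(\rho(1-\rho))$. On $L$, inequality (8) reads $\sum_e\hat t_e(w_e)\ge1$. The three terms outside $T_0(s)$ give

$$\hat t=\frac{y-s}{1-\rho},\qquad \hat t=\frac{y+s}{\rho},\qquad \hat t=y.$$

A term in $T_0(s)$ satisfies $t\ge s^+$ on $K$, so $\hat t\ge s^+/\rho+s^-/(1-\rho)$. A module has $|s|\le1$. Hence on modules every $\hat t$ is at least $\psi(s)$, where

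$$\psi(\xi)=\min\Big\{\frac{\{\xi\}}{\rho},\ \frac{1-\{\xi\}}{1-\rho}\Big\}.$$

This is the Gomory mixed-integer function, which is subadditive [11]. Summing over the modules of a feasible point gives at least $\psi(b)=1$. ∎

The row $\alpha$ does not use survivability, and its inequalities are of the kind studied in [8, 14].

In (3), each edge contributes $f+v$, $ry$ or $y-g$, and the last term occurs on the edges of $S^-$. Since $y-g=(y-g-u)+u$, for $r>0$ inequality (3) is the sum of an inequality (8) for $\sigma$ and the bounds $u_e\ge0$ on those edges. If $S^-\ne\emptyset$, it is therefore not a facet. Indeed, its face lies strictly inside the proper face $u_e=0$, as adding $Y$ on $e$ shows.

The next theorem extends [4, Theorem 3.2] from two choices per edge to five.

**Theorem 3.5.** *Let $d>1/2$ and $r>0$. Inequality (8) for the row $\sigma$ is facet-defining for $\mathcal F$ if and only if $t_e=ry$ for at least one edge.*

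*Proof.* Put $c_e=\hat t_e$ and $S=\{e:t_e=ry\}$. For $e\notin S$ we have $c_e\ge\sigma$ on $K$. So if $S=\emptyset$, then $\sum_ec_ew_e\ge2d>1$ and the inequality is never tight.

Now let edge 1 belong to $S$, and suppose that $\sum_ec'_ew_e=c'_0$ holds on the face. By (4) we may assume $c'_1F=c'_1V=0$.

Call a module $m$ *tight* for $e$ if $c_em=1$ and $\sigma(m)\in\{r,r-1\}$. Its position satisfies $\alpha,\beta\le(1+r)/2\le d$. Hence

$$m^*=(d-\alpha)F+(d-\beta)V$$

lies in $K$, has integral capacity, and costs nothing on an edge of $S$. Placing $m$ on $e$ and $m^*$ on edge 1 gives a point of the face. Thus $c'_em=c'_0$.

Every module with $\sigma=r$ is tight for edge 1. Placing it there, and $m^*$ on $e\in S$, gives $(d-\alpha)c'_eF+(d-\beta)c'_eV=0$. This holds along a segment of the line $\alpha+\beta=r<2d$, so $c'_eF=c'_eV=0$.

If $Y$, $W$, $G$ or $U$ costs nothing on $e$, we may add it to a point of the face, balancing $G$ by $F$ and $U$ by $V$ on edge 1. So $c'_e$ vanishes at that vertex too.

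Therefore $c'_e-c'_0c_e$ vanishes on the tight modules and the zero-cost vertices of $e$. These span $\mathbb R^5$ in each case:

- For $ry$, the modules with $\sigma=r$ span the hyperplane $\sigma=ry$. The zero-cost vertex $F$ lies outside it.
- For $(1-r)y+\sigma$, use the modules with $\sigma=r-1$ and the vertex $G$.
- For $r(1-r)y+r\sigma$, use the modules at both levels.
- For $f+v$, use $Y$ and the modules $rF+(1-r)Y$, $rV+(1-r)Y$, $(1-r)G+rY$ and $(1-r)U+rY$.
- For $y-g-u$, replace $Y$ by $W$ in the previous case.

Hence $c'=c'_0c$. The face is nonempty, and it is proper because adding $Y$ on edge 1 leaves it. So it is a facet. ∎

This gives $5^n-4^n$ facets, of which $2^n-1$ have the form (3). They are distinct because their normalized inequalities with right-hand side 1 are distinct.

A restriction on $d$ is needed, even for (3). If $d<1/2$ and $n\ge2$, every feasible point with $y(E)=1$ satisfies $f_e-g_e=dy_e$ on every edge. So $y(E)\ge1$ is not a facet.

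To separate (8), choose the smallest term on each edge.

## 4 Comparing the inequalities

We measure strength by the fraction of the integrality gap that is closed. Let $L_1$ be the set of points of $L$ satisfying all one-row inequalities. For a linear objective bounded below on $\mathcal F$, let $\nu_L\le\nu_1\le\nu_{\mathcal F}$ be its minima over $L$, $L_1$ and $\mathcal F$.

For a row $s$ with $\rho>0$, put $\tau_s=\min_{t\in T(s)}\hat t$. This function is nonnegative on $K$, and the inequalities (8) for $s$ say that $\sum_e\tau_s(w_e)\ge1$. For $\gamma\ge0$, call $c\in\mathbb R^5$ *$\gamma$-strong* for $s$ if $c\ge0$ on $K$ and $cm\ge\gamma$ for every module with $s(m)\in\{\rho,\rho-1\}$. By (5), it suffices to check positions on the sides of the triangles.

**Lemma 4.1.** *If $c$ is $\gamma$-strong for $s$, then $c\ge\gamma\tau_s$ on $K$.*

*Proof.* We may assume $\gamma=1$. Let $\kappa(\xi)$ be the least cost of a module with $s=\xi$. This function is convex and nonnegative. It is affine on $[-1,0]$ and on $[0,1]$, since $s$ takes the values $-1,0,1$ at the vertices.

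If $\delta=\kappa(0)-\kappa(1)>0$, convexity gives

$$c\ge\kappa(1)\,y+\delta(1-\rho)\,\frac{y-s}{1-\rho}\quad\text{on }K.$$

The two weights sum to $\kappa(\rho)\ge1$, so $c\ge\tau_s$. The case $\kappa(0)>\kappa(-1)$ is symmetric.

Otherwise $\kappa$ is smallest at 0. With $\zeta=\min\{\kappa(0),1\}$ we have

$$c':=c-\zeta y\ \ge\ (1-\zeta)\Big(\frac{s^+}\rho+\frac{s^-}{1-\rho}\Big)\quad\text{on }K.$$

For $t\in T_0(s)$, the function $\hat t$ equals the last bracket at $F,G,U,V$. For $s=\alpha$ it vanishes at $Y$ and $W$. For the other rows, the two functions $\hat t$ take the values $(0,h)$ and $(h,0)$ at $(Y,W)$, where $h=1/\rho+1/(1-\rho)$. For these rows $c'Y,c'W\ge0$ and $c'Y+c'W=c'U+c'V\ge(1-\zeta)h$.

In every case, $c'$ dominates $1-\zeta$ times a convex combination of these $\hat t$. Hence $c\ge\tau_s$. ∎

**Theorem 4.2.** *Let $d\ge1/2$ be nonintegral.*

1. *If $2d$ is an integer, then $L_1=\mathcal F$.*
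2. *Every objective bounded below on $\mathcal F$ satisfies $\nu_1-\nu_L\ge\frac13(\nu_{\mathcal F}-\nu_L)$.*

*Proof.* Normalize the objective, so that $\nu_L=0$. We may assume $\nu_{\mathcal F}>0$ and scale to $\nu_{\mathcal F}=1$. By the proof of Theorem 3.1, its coefficients satisfy (7).

For part 1, we have $\phi=1/2$. Put $\lambda=\lambda_1$ and fix an edge with coefficient vector $c$. We show that $c\ge\lambda\tau_\alpha+(1-\lambda)\tau_\beta$ on $K$. Summing over the edges then gives $\nu_1\ge1$, as required.

Let $M_1=\min\{cF,cG\}$ and $M_2=\min\{cU,cV\}$. Conditions (7) give

$$M_1+M_2\ge2,\qquad c[(\pm\tfrac12,0)]\ge\lambda,\qquad c[(0,\pm\tfrac12)]\ge1-\lambda.$$

Suppose $M_1\ge2\lambda$. Then $c'=c-2\lambda(f+g)$ is nonnegative on $K$. By (5), its values at $(\pm\frac12,\pm\frac12)$ and $(0,\pm\frac12)$ are at least

$$\tfrac12\big(M_2+\min\{cY,\ cW,\ M_1-2\lambda\}\big)\ge1-\lambda.$$

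So $c'$ is $(1-\lambda)$-strong for $\beta$. Since $2(f+g)$ is $\hat t$ for $t=f$, Lemma 4.1 proves the claim.

Suppose instead that $\delta=2\lambda-M_1>0$. Then $cY,cW\ge\delta$ and $M_2\ge2(1-\lambda)+\delta$. Hence $cY+cW=cU+cV\ge4(1-\lambda)+2\delta$.

The two functions $\hat t$ with $t\in T_0(\beta)$ vanish at $F,G$, equal 2 at $U,V$, and equal $(0,4)$ and $(4,0)$ at $(Y,W)$. So they have a convex combination $\tilde t$ for which $c'=c-(1-\lambda)\tilde t$ is at least $\delta$ at $U,V,Y,W$. Also $c'$ agrees with $c$ at $F,G$. By (5), $c'$ is $\lambda$-strong for $\alpha$, and Lemma 4.1 again proves the claim.

For part 2, we may now assume $\phi\ne1/2$. Put

$$\mu_i(t)=\min\{c_e[p]:\ e\in E,\ p\in\Gamma_i(t)\}.$$

Each $\mu_i$ is nonnegative and concave on $[0,1]$, being a minimum of affine functions. Replacing $\phi$ by $1-\phi$ and each $\mu_i(t)$ by $\mu_i(1-t)$ if necessary, we may assume $\phi<1/2$ in the formulas below. Conditions (7) give $\mu_4(\phi)\ge1$ and

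$$\begin{aligned}
\mu_1(\phi)+\mu_2(\phi)&\ge1, & \mu_1(2\phi)+\mu_3(1-\phi)&\ge1,\\
\mu_2(2\phi)+\mu_3(\phi)&\ge1, & \mu_3(\tfrac12)+\mu_4(\phi+\tfrac12)&\ge1.
\end{aligned}$$

Checking the sides of the triangles shows that every $c_e$ is $\gamma_s$-strong for $s$, where

$$\begin{aligned}
\gamma_\alpha&=\min\{1,\mu_1(\phi),\mu_3(\phi)\},\\
\gamma_\beta&=\min\{1,\mu_2(\phi),\mu_3(1-\phi)\},\\
\gamma_\sigma&=\min\{1,\mu_1(2\phi),\mu_2(2\phi),\mu_4(\phi+\tfrac12)\}.
\end{aligned}$$

By Lemma 4.1, $\nu_1\ge\max_s\gamma_s$. Suppose all three are less than $1/3$. The system is symmetric under exchanging $\mu_1$ with $\mu_2$ and $\mu_3(t)$ with $\mu_3(1-t)$, so assume $\mu_1(\phi)\ge1/2$.

From $\gamma_\alpha<1/3$ we get $\mu_3(\phi)<1/3$, so $\mu_2(2\phi)>2/3$. Concavity gives $\mu_2(\phi)>1/3$. From $\gamma_\beta<1/3$ we then get $\mu_3(1-\phi)<1/3$, so $\mu_1(2\phi)>2/3$. From $\gamma_\sigma<1/3$ we get $\mu_4(\phi+\frac12)<1/3$, so $\mu_3(\frac12)>2/3$.

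By concavity, $1/3>\mu_3(\phi)\ge2\phi\,\mu_3(\frac12)$, so $\phi<1/4$. But then

$$\mu_4(\phi+\tfrac12)\ge\frac{1/2-\phi}{1-\phi}\,\mu_4(\phi)>\frac13,$$

a contradiction. ∎

Next we show that (3) has no such guarantee, and that one-row inequalities do not describe $\mathcal F$ in general.

**Theorem 4.3.** *Let $d$ be nonintegral and $\theta=\min\{\phi,1-\phi\}$.*

1. *If $n\ge2$, some objective has a positive gap of which the inequalities (3) close nothing.*
2. *If $n\ge3$, $d>2$ and $\theta<1/2$, some objective has a positive gap of which the one-row inequalities close at most the fraction $1/(2(1-\theta))<1$.*

*Proof.* For part 1, take the objective $\sum_e\hat t_e$ for the row $\beta$, with $t_2=\phi y$ and $t_e=v$ on the other edges. It is nonnegative on $L$ and at least 1 on $\mathcal F$. It vanishes at the point of $L$ with $w_1=(d+M)F+MG+MY$, $w_2=dV$ and all other edges empty.

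Every edge contributes a nonnegative amount to (3), which settles the case $r=0$. If $r>0$, the contribution of edge 1 grows without bound with $M$. So for large $M$ this point satisfies all of (3).

For part 2, let $(R_e,R'_e)$ be $(U,F)$, $(F,V)$, $(V,F)$ for $e=1,2,3$ if $\phi<1/2$, and reverse each pair if $\phi>1/2$. Consider the face of $K^E$ on which

$$w_e=\xi_eR_e+k_eR'_e,\qquad \xi_e,k_e\ge0\qquad(e=1,2,3),$$

and all other edges are empty. At a feasible point of this face, (4) gives

$$-\xi_1+\xi_2-\xi_3\equiv-\xi_1-\xi_2+\xi_3\equiv\theta\pmod1.$$

Hence either $\xi_1\ge1-\theta$, or $\xi_1=\frac12-\theta$ and $\xi_2-\xi_3\equiv\frac12$. In both cases $\xi_1+\xi_2+\xi_3\ge1-\theta$.

Now take $\xi=(\frac12-\theta,\frac\theta2,\frac\theta2)$, whose sum is $\frac12$. If $\phi<1/2$, put $k_1=k_3=(d-\xi_2)/2$ and $k_2=d+\xi_1-\xi_3$. If $\phi>1/2$, put $k_1=1$, $k_2=d-\xi_1-\xi_3$ and $k_3=d+1-\xi_2$. This gives a point $w\in L$ with all $k_e\ge1$.

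For $\xi_e\le\omega\le1$, let $m=\omega R_e+(1-\omega)R'_e$. Then $w_e-(\xi_e/\omega)m\in K$, so $\tau_s(w_e)\ge\xi_e/\omega$ whenever $s(m)\equiv b\pmod 1$. We may use:

- $\omega=1-\theta,\ \theta,\ 1-\theta$ on the three edges for the row $\alpha$;
- $\omega=1-\theta,\ 1-\theta,\ \theta$ for the row $\beta$;
- $\omega=\frac12-\theta$ on edge 1 for the row $\sigma$.

In each case the ratios $\xi_e/\omega$ sum to 1. Thus $w\in L_1$.

On the face, each $\xi_e$ is one of the nonnegative coordinates $f,u,v$. Take the sum of these three coordinates as the objective. Add a large multiple of a linear function that is nonnegative on $K^E$ and vanishes there exactly on the face. Since $\mathcal F$ has finitely many vertices, we obtain $\nu_{\mathcal F}\ge1-\theta$, while $0\le\nu_L\le\nu_1\le\frac12$. The fraction closed is at most $\nu_1/\nu_{\mathcal F}\le1/(2(1-\theta))$. ∎

## 5 Cycles with at least three arcs

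Constraints (1) and (2) allow slack to cross the cut and return on the same edge, which the network model forbids. A cycle with at least three arcs uses at most one arc of each edge, and it uses a forward arc whenever it meets the cut. Hence

$$z_a+z_{\bar a}\le z(A^+)\qquad(a\in A^+). \tag{9}$$

Consider $k$ commodities with rational net demands $d_1,\dots,d_k$ of either sign. Let $X_k$ be the set of points with flows $x^i\ge0$ and integral $y$ that satisfy $x^i(A^+)-x^i(A^-)=d_i$ for each $i$, $z(A^+)=z(A^-)$, (9), and (1) with $x=\sum_ix^i$.

**Proposition 5.1.** *If each shore is a single node or induces a 2-edge-connected subgraph, then $X_k$ is the projection of the feasible set of the network model onto the flows, slacks and capacities of the cut.*

*Proof.* We have seen that the projection lies in $X_k$. Conversely, take a point of $X_k$. Consider the transportation problem with supplies $z_a$ on $A^+$ and demands $z_a$ on $A^-$, in which the pairs $(a,\bar a)$ are forbidden. Hall's condition for a single supply is (9), and any two supplies together reach every demand. So the problem is feasible.

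Close each pair used by a solution into a cycle, with a path in each shore. Since the graph is simple, these cycles have at least three arcs. They reproduce $z$ on the cut. Finally, complete the flows inside the shores, protect each internal arc by a cycle inside its shore, and install enough internal capacity. ∎

**Theorem 5.2.** *For fixed $k$ and $n\ge2$, the polyhedron $\operatorname{conv}X_k$ has an extended formulation with $O(n)$ variables and constraints, constructible in polynomial time. In particular, its separation problem is solvable in polynomial time.*

*Proof.* Let $w_e$ now collect all variables of edge $e$. It lies in a cone, the same for every edge, generated by a polytope $P$ in the hyperplane $y=1$. Let $N_0$ be the number of nonempty faces of $P$. It depends only on $k$.

We first show that a vertex $w$ of $\operatorname{conv}X_k$ has at most $2N_0+1$ nonzero blocks $w_e$. Put $\ell_e=z_a+z_{\bar a}$, so that (9) reads $\ell_e\le\ell(E)/2$. Number the edges, and let $j$ be the first with $\ell_1+\dots+\ell_j\ge\ell(E)/2$. The edges before $j$ form one group and those after $j$ another. The sum of $\ell_e$ over either group is at most $\ell(E)/2$. Hence an exchange within a group preserves (9) and the balance equations, provided the blocks stay in their cone.

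Suppose that $e,e'$ are distinct edges of one group with nonzero blocks, and that $w_e/y_e$ and $w_{e'}/y_{e'}$ lie in the relative interior of the same face of $P$. If this face is a vertex, let $h$ be that vertex. Otherwise let $h$ be a short nonzero vector parallel to the face. Replacing $(w_e,w_{e'})$ by $(w_e\pm h,\ w_{e'}\mp h)$ gives two points of $X_k$ with midpoint $w$, a contradiction. So each group has at most $N_0$ nonzero blocks.

Put $N=\min\{n,2N_0+1\}$. Every vertex is obtained by placing on distinct edges the blocks of a vertex of the problem with $N$ edges. That problem has an integer constraint matrix of bounded size, independent of the demands.

We use the proximity theorem of [10, Theorem 1 and Remark 1]. Suppose that a mixed-integer program has an optimal solution, and that its integer constraint matrix has $m$ columns and subdeterminants at most $D$ in absolute value. Then every optimal solution of its linear relaxation is within $mD$, in the maximum norm, of an optimal mixed-integer solution.

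Apply this to an objective that is minimized only at a given vertex of the $N$-edge hull. The capacity vector of that vertex lies within bounded distance of the capacity vector of a vertex of the relaxation. Enumerate all such integer vectors, and for each one list the vertices of the polytope obtained by fixing the capacities. This gives, in polynomial time, a list $\mathcal T$ of feasible $N$-edge points $\tau=(\tau_1,\dots,\tau_N)$. It contains every vertex of the hull, and its size is bounded in terms of $k$.

Let $R$ be the linear relaxation of $X_k$ with zero demands. It is the recession cone of $\operatorname{conv}X_k$ and has $O(n)$ constraints. Following the disjunctive construction of Balas [6], consider

$$w_e=w^0_e+\sum_{\tau\in\mathcal T}\sum_{j=1}^N\chi_{\tau je}\,\tau_j\quad(e\in E),\qquad w^0\in R,$$

$$\sum_e\chi_{\tau je}=\mu_\tau\ \ \text{for all }\tau,j,\qquad \sum_j\chi_{\tau je}\le\mu_\tau\ \ \text{for all }\tau,e,\qquad \sum_\tau\mu_\tau=1,\qquad \chi,\mu\ge0.$$

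The bipartite assignment polytope is integral. So the projection of this system is $R$ plus the convex hull of all placements of members of $\mathcal T$ on distinct edges. These placements lie in $X_k$ and include all vertices of its hull. The projection is therefore $\operatorname{conv}X_k$. The system has $O(n)$ variables and constraints, and separation follows by linear programming. ∎

## 6 Conclusions

We described the single-commodity cut-set polyhedron of the directed-cycle model completely and separated over it in linear time. We gave new closed-form facets and, for $d\ge1/2$, a guarantee on the gap closed by the closed-form inequalities. For a fixed number of commodities, we also obtained a linear-size formulation that excludes two-arc cycles.

Several questions remain. The description in Theorem 3.1 is parametric: we bound and compute the set $\Pi^*$, but do not list it. Theorems 4.2 and 4.3 place the best uniform guarantee for one-row inequalities, over $d\ge1/2$, between $1/3$ and $1/2$. All our results concern a given cut and cycles that do not protect their chords. Choosing the cut, treating chords as in [5], and testing the inequalities computationally are left for future work.

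## References

[1] Andersen, K., Louveaux, Q., Weismantel, R., and L. A. Wolsey, "Inequalities from two rows of a simplex tableau", *Proceedings of IPCO 2007*, LNCS 4513, 1–15 (2007).

[2] Atamtürk, A., "On capacitated network design cut-set polyhedra", *Mathematical Programming*, vol. 92, 425–437 (2002).

[3] Atamtürk, A. and O. Günlük, "Multi-commodity multi-facility network design", arXiv:1707.03810 (2017).

[4] Atamtürk, A. and D. Rajan, "A new model for designing survivable networks", Department of Industrial Engineering and Operations Research, University of California, Berkeley.

[5] Atamtürk, A. and D. Rajan, "Partition inequalities for capacitated survivable network design based on directed p-cycles", *Discrete Optimization*, vol. 5, 415–433 (2008).

[6] Balas, E., "Disjunctive programming: Properties of the convex hull of feasible points", *Discrete Applied Mathematics*, vol. 89, 3–44 (1998).

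[7] Basu, A., Bonami, P., Cornuéjols, G., and F. Margot, "On the relative strength of split, triangle and quadrilateral cuts", *Mathematical Programming*, vol. 126, 281–314 (2011).

[8] Bienstock, D. and O. Günlük, "Capacitated network design – Polyhedral structure and computation", *INFORMS Journal on Computing*, vol. 8, 243–259 (1996).

[9] Bienstock, D. and G. Muratore, "Strong inequalities for capacitated survivable network design problems", *Mathematical Programming*, vol. 89, 127–147 (2000).

[10] Cook, W., Gerards, A. M. H., Schrijver, A., and É. Tardos, "Sensitivity theorems in integer linear programming", *Mathematical Programming*, vol. 34, 251–264 (1986).

[11] Gomory, R. E. and E. L. Johnson, "Some continuous functions related to corner polyhedra", *Mathematical Programming*, vol. 3, 23–85 (1972).

[12] Grover, W. D. and D. Stamatelakis, "Cycle-oriented distributed preconfiguration: ring-like speed with mesh-like capacity for self-planning network restoration", *Proceedings of IEEE International Conference on Communications 1998*, 537–543 (1998).

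[13] Meyer, R. R., "On the existence of optimal solutions to integer and mixed-integer programming problems", *Mathematical Programming*, vol. 7, 223–235 (1974).

[14] Raack, C., Koster, A. M. C. A., Orlowski, S., and R. Wessäly, "On cut-based inequalities for capacitated network design polyhedra", *Networks*, vol. 57, 141–156 (2011).

[15] Rajan, D. and A. Atamtürk, "A directed cycle-based column-and-cut generation method for capacitated survivable network design", *Networks*, vol. 43, 201–211 (2004).
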